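\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newenvironment{proof}{\noindent{\bf Proof:}\hspace{.6em}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\View}{\mathrm{View}}
\newcommand{\SUM}{\operatorname{SUM}}
\newcommand{\PAIR}{\operatorname{PAIR}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Message Complexity of Distributed Private Data Analysis:\\
On the Gain from Choosing {\em How} and {\em What} Together}
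\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beimel, Nissim, and Omri asked whether it pays to design a differentially private analysis together with its protocol, instead of fixing the analysis and then applying secure function evaluation (SFE). For accurate sums, few rounds, and a fixed communication pattern, they found no gain. We answer the question for arbitrary communication patterns. There are $n$ parties, privacy is information-theoretic with constant privacy parameters, and the adversary is a static coalition of $t\ge n/10$ honest-but-curious parties that sees only its own channels. We count the expected number of messages, whatever their length.
\begin{itemize}
\item For $t<n/2$, {\em every} finite $\eps$-differentially private analysis of $\ell$-bit inputs can be computed exactly, with pure $\eps'$-differential privacy for any constant $\eps'>\eps$, using six rounds and
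$$O\Big(n\cdot\min\Big\{n,\ \ell+\frac{n}{n-2t}\Big\}\Big)$$
messages. For one-bit inputs and $t\le 0.49n$ this is $O(n)$.
\item This bound is optimal for every $\ell$ and every such $t$, with any number of rounds. An explicit counting function attains it.
\item A perfect SFE protocol for any differentially private function that approximates the binary sum within $o(\sqrt n)$ must send $\Omega(n^2)$ messages. For $t\ge n/2$ no such SFE protocol exists, although differentially private protocols with constant error exist even for $t=0.99n$.
\end{itemize}
\end{abstract}

\paragraph{Keywords.} Differential privacy, secure function evaluation, message complexity.

\section{Introduction}

Suppose that $n$ parties wish to analyze their joint data and that no curator is trusted by all of them. Differential privacy~\cite{DMNS06} says which functions of the data are safe to release. Secure function evaluation (SFE), as in~\cite{BGW88}, lets the parties release a function and nothing else. It is therefore natural to work in two stages: select a differentially private function $\hat f$ ({\em what}), and then evaluate $\hat f$ securely ({\em how}).

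Beimel, Nissim, and Omri~\cite{BNO08} called this the {\em natural paradigm}. They pointed out that it guarantees more than is needed, since a coalition's view only has to be differentially private, and they asked what can be saved by making the two choices together. For the sum of $n$ bits, their answer has two parts. At error about $\sqrt n$, randomized response~\cite{W65} uses $O(n)$ messages, and SFE of a {\em symmetric} approximation needs $\Omega(nt)$ messages against coalitions of size $t$. As they note, this gap disappears if the approximation need not be symmetric. At error $o(\sqrt n)$, every constant-round differentially private protocol needs $\Omega(nt)$ messages, so nothing is saved. Chan, Shi, and Song~\cite{CSS12} removed the restriction on the rounds.

These lowerbounds assume that the set of channels in use is fixed in advance. The definition of privacy makes no such assumption. We show that without it the conclusion is reversed, and that the reversal holds for all analyses of short inputs. If $51\%$ of the parties are honest, any finite private analysis of $n$ bits can be computed with $O(n)$ messages, the same order as sending the bits to a trusted curator. We also determine how this cost grows with the length of the inputs and with the size of the coalition.

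\subsection{Our Underlying Model}

We use the model and the privacy definition of~\cite{BNO08}, dropping only the fixed communication pattern. The parties are honest-but-curious, computationally unbounded, and connected by secure synchronous channels. They have no correlated randomness. The coalition is chosen before the execution. It sees the channels incident to its members, and does not see whether two other parties communicate. Our protocol depends on the last two assumptions.

The cost of a protocol is the expected number of messages on a worst-case input. Messages may be long and silence is free. In particular, our lowerbounds cover protocols that convey information by timing or by not sending a message.

\subsection{Our Results}

In this summary the privacy parameters are constants and $t\ge n/10$.

\paragraph{A protocol for every analysis.}
Let $t<n/2$, and let $\hat f$ be a finite $\eps$-differentially private function of $n$ inputs of $\ell$ bits each. For any constant $\eps'>\eps$ we construct a $(t,\eps')$-differentially private protocol whose output is distributed exactly as $\hat f(\x)$. It takes six rounds, and its expected number of messages is of order
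\begin{equation}\label{eq:main}
n\cdot\min\Big\{n,\ \ell+\frac{n}{n-2t}\Big\}
\end{equation}
(Theorem~\ref{thm:compiler}). Privacy is pure: it does not fail even with small probability.

\paragraph{A matching lowerbound.}
Arrange the parties in pairs, and count the pairs whose inputs have an odd inner product. A curator can release this count with constant error. Every differentially private protocol with constant error needs as many messages as~\eqref{eq:main}, up to a constant factor (Theorem~\ref{thm:lower}). Thus~\eqref{eq:main} is the message complexity of the hardest private analysis (Corollary~\ref{cor:tight}).

Each bit of input length therefore costs a constant number of messages per party, although a single message could carry the whole input. Also, the honest majority threshold is felt well before it is reached. For one-bit inputs the cost is $\Theta(n)$ at $t=0.49n$, it is $\Theta(n^{3/2})$ at $t=n/2-\sqrt n$, and it is $\Theta(n^2)$ at $t=(n-1)/2$.

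\paragraph{Limits of the natural paradigm.}
Let $\hat f$ be {\em any} differentially private function, symmetric or not, and consider an SFE protocol for $\hat f$ that approximates the binary sum within $o(\sqrt n)$.
\begin{enumerate}
\item If its statistical security error is $\sigma$, it sends $\Omega(n\min\{n,\log(1/\sigma)\})$ messages. For the perfect security considered in~\cite{BNO08}, this is $\Omega(n^2)$ (Theorem~\ref{thm:sfe}).
\item If $t\ge n/2$, no such protocol exists with $\sigma=o(1/n^2)$. Moreover, a differentially private function of $n$ bits that has a perfect SFE protocol for such $t$ is a post-processing of randomized response (Theorem~\ref{thm:half}).
\end{enumerate}
For the binary sum, the two paradigms compare as follows.
\begin{center}
\begin{tabular}{l|c|c}
& natural (perfect SFE) & simultaneous\\ \hline
$0.1n\le t\le0.49n$: messages for error $O(1)$ & $\Theta(n^2)$ & $\Theta(n)$\\
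$0.5n\le t\le0.99n$: best possible error & $\Theta(\sqrt n)$ & $O(1)$
\end{tabular}
\end{center}
The upperbounds in the left column are known~\cite{BNO08}, as is the bottom right entry (Example~\ref{ex:noise}). We do not determine the optimal dependence on the privacy parameters, or the cost when $t=o(n)$.

\subsection{Techniques}

The protocol has two layers. A fixed sparse graph protects a majority of the parties perfectly, and this majority emulates a curator. Some honest parties may have only corrupt neighbors in the graph. To protect them, every party also splits its input among a random {\em number} of random parties. A coalition often holds all the shares of an input, but it cannot tell when this has happened. What it obtains is only a randomized response.

The main lowerbound concerns the term $n^2/(n-2t)$. We divide the parties at random into two coalitions of size $t$ and a remainder of size $n-2t$. The remainder is what makes honest majority protocols possible. If it has $k$ neighbors, then with probability $2^{-O(k)}$ they all fall into the first coalition, and the execution is in effect a two-party execution. Two-party private protocols have exponentially small correlation with a character of the inner product. We show that this bound survives the restriction to such a rare event, and conclude that $k=\Omega(n)$.

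For SFE, it is not enough that a random coalition sometimes surrounds a party: what it learns in those executions might be canceled by what it sees in others. We write its advantage as a polynomial in the rate of corruption. Analytic continuation then takes us from low rates, where security applies, to rate one.

\subsection{Related Work}

Chor and Kushilevitz~\cite{CK93} found the message complexity of secure modular sum for fixed communication patterns. Damg{\aa}rd et al.~\cite{DNOR16} studied the number of messages in unconditionally secure computation of other functions. Sparse random communication has been used in secure computation~\cite{BGT13,CCG15,DKMS14}, in secure aggregation~\cite{BBG20}, and in private averaging~\cite{SBR20}. Those protocols use at least logarithmically many neighbors per party and allow privacy to fail with small probability. Cyffers and Bellet~\cite{CB22} showed that restricting a party to its local view can amplify approximate differential privacy. Mazloom and Gordon~\cite{MG18} sped up secure computation by allowing differentially private leakage. General analyses can also be computed, given an honest majority, with a trusted shuffler~\cite{BHNS20}. We know of no earlier method for general analyses that gives pure information-theoretic privacy against $\Omega(n)$ parties with $o(n^2)$ point-to-point messages.

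Several of our tools are borrowed. The first layer of the protocol is a form of almost-everywhere secure computation~\cite{DPPU88,GO08}, built from Chaum's masking technique~\cite{Cha88} and the protocol of Applebaum, Brakerski, and Tsabary~\cite{ABT18}. Treating a party with few neighbors as a party in the local model is the idea of~\cite{BNO08}. Lemma~\ref{lem:bilinear} adapts the moment argument of McGregor et al.~\cite{MMP10} for two-party inner product. The use of analytic continuation comes from population recovery~\cite{DOS20,PSW17}. The perfect case of Theorem~\ref{thm:half} combines a partition argument~\cite{CK91}, Kilian's rank-one condition~\cite{Kil00}, and the decomposition into randomized responses of Kairouz, Oh, and Viswanath~\cite{KOV14}.

\subsection{Organization}

Section~\ref{sec:prelim} contains definitions and basic facts. Section~\ref{sec:example} presents the sharing step as a motivating example, and Section~\ref{sec:compiler} builds the general protocol. Section~\ref{sec:lower} proves that the protocol is optimal. Section~\ref{sec:sfe} treats the natural paradigm.

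\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
For $\x=(x_1,\dots,x_n)$, we write $\x_T$ for the entries indexed by $T$ and $\x_{-i}$ for all entries but the $i$th. If the entries are bits, $\x^{\oplus j}$ is $\x$ with entry $j$ flipped. We put
$$\beta=\frac1{1+e^\eps}.$$
In all lowerbounds $\eps>0$ is fixed, constants may depend on $\eps$, and $n$ is sufficiently large.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06}]
A randomized function $\hat f$ on $D^n$ is {\em $\eps$-differentially private} if $\Pr[\hat f(\x)\in V]\le e^\eps\Pr[\hat f(\x')\in V]$ for every set $V$ and all $\x,\x'$ that differ in one entry.
\end{definition}
Ranges of functions are countable. We call $\hat f$ {\em finite} if $D$ is finite and its random input is uniform in a finite set.

\subsection{Private and Secure Protocols}

Party $p_i$ has an input $x_i$ and its own random input. In each round it decides, from what it has seen, to whom to send messages and what to send. With probability one the execution ends after finitely many messages, each a finite string. By convention, in the last round $p_1$ sends the output to all other parties, so at least $n-1$ messages are sent. A protocol {\em uses $M$ messages} if on every input the expected number of messages is at most $M$.

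The view $\View_T(\x)$ of $T\subseteq[n]$ consists of the inputs, random inputs, and incoming messages of the parties in $T$. It determines the contents of every channel with an endpoint in $T$.

\begin{definition}[\cite{BNO08}]
A protocol is {\em $(t,\eps)$-differentially private} if
$\Pr[\View_T(\x)\in V]\le e^\eps\Pr[\View_T(\x')\in V]$
for every $T$ with $|T|\le t$, every set $V$, and all $\x,\x'$ that differ in one entry outside $T$.
\end{definition}

\begin{definition}[SFE]
A protocol is {\em $(t,\sigma)$-secure for $\hat f$} if for every $T$ with $|T|\le t$ there is a randomized simulator $S_T$ with the following property. For every $\x$, the pair consisting of $\View_T(\x)$ and the output is within statistical distance $\sigma$ of $(S_T(\x_T,z),z)$, where $z$ is drawn from $\hat f(\x)$. Security is {\em perfect} if $\sigma=0$.
\end{definition}

\subsection{Transcripts -- Basic Observations}

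A {\em transcript} $c$ lists the messages on every channel, with their rounds and directions. Let $c_i$ be its restriction to the channels of $p_i$. The {\em neighbors} of $p_i$ are the parties whose channel with $p_i$ is not silent, and $\deg(c_i)$ is their number. For $T\not\ni i$, let $c_i|_T$ be obtained from $c_i$ by silencing the channels to parties outside $T$. The view of $T$ determines $c_i|_T$.

Let $\alpha_i(c_i,x_i)$ be the probability that $p_i$, on input $x_i$ and given the incoming messages of $c_i$, sends exactly the outgoing messages of $c_i$. We write $C$ for the random transcript.

\begin{lemma}\label{lem:product}
On input $\x$ we have $\Pr[C=c]=\prod_i\alpha_i(c_i,x_i)$. Consequently:
\begin{enumerate}
\item If the input $\X$ is uniform, then $X_1,\dots,X_n$ are independent given $C$, and the conditional distribution of $X_i$ depends only on $C_i$.
\item Let $\Gamma$ be the contents of the channels between a set $S$ and its complement, and let $W\ge0$ be a bounded function of the channels inside $S$. For each $\gamma$ there are $a,b\ge0$ such that, on every input $\x$, we have $\E[W\cdot\one(\Gamma=\gamma)]=a(\x_S)\,b(\x_{[n]\setminus S})$.
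\end{enumerate}
\end{lemma}
\begin{proof}
By induction on the rounds, $C=c$ exactly when each party, given its incoming messages in $c$, sends its outgoing messages in $c$. These $n$ events depend on independent random inputs. Item~1 follows by Bayes' rule. For Item~2, sum the product separately over the channels inside $S$ and the channels inside its complement.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that a protocol uses $n(k+1)/400$ messages, where $k\ge0$ is an integer. Let $B_1,\dots,B_n$ be events with $\Pr[B_i\text{ and }\deg(C_i)\le k]\le1/200$. Then, with probability at least $0.9$, at most $n/10$ of them occur.
\end{lemma}
\begin{proof}
The degrees sum to at most twice the number of messages, so $\sum_i\Pr[\deg(C_i)>k]\le n/200$. Hence $\sum_i\Pr[B_i]\le n/100$, and Markov's inequality applies.
\end{proof}

\subsection{Approximation and Two Counting Functions}

A protocol {\em approximates $f$ within $\tau$} if on every input $\x$, with probability at least $0.9$, its output is within $\tau$ of $f(\x)$. The output may contain other information besides this estimate. For bits $x_i$ let $\SUM(\x)=\sum_ix_i$, and for $x_i\in\{0,1\}^\ell$ let
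$$\PAIR_\ell(\x)=\sum_{j=1}^{\lfloor n/2\rfloor}\big(\ip{x_{2j-1}}{x_{2j}}\bmod 2\big).$$

\begin{example}\label{ex:central}
One input changes either function by at most $1$. Add integer noise whose probability at $y$ is proportional to $a^{|y|}$, for a fixed rational $a\in[e^{-\eps},1)$, and move the result to the nearest point of $[0,n]$. All probabilities are rational, so this is a finite $\eps$-differentially private function. Its error is $O(1)$ with probability $0.9$.
\end{example}

A bit $B$ with mean $p$ satisfies, for $|\theta|\le\pi$,
\begin{equation}\label{eq:char}
|\E e^{\mathrm i\theta B}|^2=1-4p(1-p)\sin^2(\theta/2)\le\exp\big(-4p(1-p)\theta^2/\pi^2\big).
\end{equation}

\begin{lemma}\label{lem:anti}
A sum of independent bits with total variance $v$ lies within $\tau$ of any fixed number with probability at most $(2\tau+1)/\sqrt v$.
\end{lemma}
\begin{proof}
By Fourier inversion and~\eqref{eq:char}, each value has probability at most $\frac1{2\pi}\int_{-\infty}^{\infty}e^{-2v\theta^2/\pi^2}d\theta\le1/\sqrt v$.
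\end{proof}

\section{A Motivating Example -- Sharing with a Few Random Parties}\label{sec:example}

Consider a party $p_i$ that wants to secret-share $x_i\in\Z_q$. Fix $\eta>0$ and let $\lambda=\lceil2\ln(1+q/\eta)\rceil$. The party proceeds as follows.
\begin{enumerate}
\item It forms a set $J_i$ by including each $j\ne i$ independently with probability $\min\{1,\lambda/n\}$.
\item For each $j\in J_i$, it sends $p_j$ an independent uniform $s_{i,j}\in\Z_q$. For the other $j\neq i$ nothing is sent, and $s_{i,j}=0$.
\item It keeps $s_{i,i}=x_i-\sum_{j\ne i}s_{i,j}$.
\end{enumerate}
The expected number of messages is at most $\min\{n,\lambda\}$. For constant $q$ and $\eta$, an observer who sees $s_{i,i}$ and the shares of a third of the parties holds all the shares with constant probability. Nevertheless, its view is private.

\begin{lemma}\label{lem:share}
Let $K\subseteq[n]$ with $|K|>n/2$, and let $Y_i=\big(J_i\setminus K,\ (s_{i,j})_{j\notin K}\big)$. Then $Y_i$ is an $\eta$-differentially private function of $x_i$.
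\end{lemma}
\begin{proof}
If $i\in K$, then $Y_i$ does not depend on $x_i$. Otherwise, $Y_i$ is in one-to-one correspondence with the pair
$$\big(J_i\setminus K,\ (s_{i,j})_{j\notin K\cup\{i\}}\big)\qquad\text{and}\qquad\sum_{j\notin K}s_{i,j}=x_i-\sum_{j\in K}s_{i,j}.$$
The two parts are independent, and the first does not depend on $x_i$. The second equals $x_i$ if $J_i\cap K=\emptyset$, and is uniform otherwise. The probability of $J_i\cap K=\emptyset$ is some $\theta\le e^{-\lambda/2}\le1/(1+q/\eta)$. Every likelihood ratio is therefore at most
$$\frac{\theta+(1-\theta)/q}{(1-\theta)/q}=1+\frac{q\theta}{1-\theta}\le1+\eta\le e^\eta.$$
\end{proof}

It remains to compute on the shares, with few messages, so that the shares held by some majority $K$ stay perfectly hidden.

\section{A Protocol for Every Differentially Private Analysis}\label{sec:compiler}

\begin{theorem}\label{thm:compiler}
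Let $1\le t<n/2$ and $\eta>0$. Let $\hat f$ be a finite $\eps$-differentially private function on $D^n$, and let $\lambda=\lceil2\ln(1+|D|/\eta)\rceil$. There is a six-round $(t,\eps+\eta)$-differentially private protocol whose output on every $\x$ is distributed as $\hat f(\x)$, and which uses
$$n\min\{n,\lambda\}+\frac{24n^2}{n-2t}+5n$$
messages.
\end{theorem}

We use the following result as a black box.

\begin{theorem}[Applebaum, Brakerski, and Tsabary~\cite{ABT18}]\label{thm:abt}
Every deterministic function of $n$ inputs from finite domains can be computed over secure point-to-point channels in two rounds, with perfect correctness and with perfect security against every honest-but-curious coalition of fewer than $n/2$ parties.
\end{theorem}

\subsection{A Sparse Graph with a Connected Majority}

\begin{lemma}\label{lem:graph}
Let $g=n-2t\ge1$. There is a graph $G$ on $[n]$ with at most $24n^2/g$ edges such that, after the removal of any set of at most $t$ vertices, some connected component has more than $n/2$ vertices.
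\end{lemma}
\begin{proof}
If $g\le24$, take the complete graph. Otherwise, include each edge independently with probability $24/g$. Two disjoint sets of sizes at least $n/6$ and $g/2$ have no edge between them with probability at most $e^{-2n}$. There are at most $3^n$ such pairs of sets, and $3^ne^{-2n}<1/2$. The bound on the number of edges fails with probability at most $1/2$. So some graph meets this bound and has an edge between every two such sets.

Remove at most $t$ vertices, leaving at least $(n+g)/2$. Suppose that every component has at most $n/2$ vertices. Then some union of components has size between $n/6$ and $n/2$: take a component of size at least $n/6$ if there is one, and otherwise add components until the size first reaches $n/6$. At least $g/2$ of the remaining vertices are outside this union and have no edge to it, a contradiction.
\end{proof}

\subsection{The Protocol}

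Identify $D$ with $\Z_q$ and the set of random inputs of $\hat f$ with $\Z_{q'}$. Define a deterministic function $F$ whose $j$th input is a column $(s_{1,j},\dots,s_{n,j})\in\Z_q^n$ together with $r_j\in\Z_{q'}$, and whose value is
$$\hat f\Big(\sum_js_{1,j},\ \dots,\ \sum_js_{n,j}\,;\ \sum_jr_j\Big).$$
Let $\Pi_0$ be the protocol for $F$ from Theorem~\ref{thm:abt}. By padding, we may assume that for every triple $e=(h,a,b)$, with $h\in\{1,2\}$ and $a\neq b$, party $p_a$ sends $p_b$ a message $m^e\in\{0,1\}^L$ in round $h$. Let $G$ be the graph from Lemma~\ref{lem:graph}.

\begin{description}
\item[Sharing (round 1).] Every $p_i$ shares $x_i$ as in Section~\ref{sec:example}, and chooses a uniform $r_i\in\Z_{q'}$. Each party now holds an input for $F$.

\item[Masks (round 1).] For every edge $\{u,v\}$ of $G$, one endpoint sends the other a single message containing independent uniform strings $w^e_{\{u,v\}}\in\{0,1\}^L$, one for each triple $e$. Let $w_u^e$ be the exclusive-or of these strings over the edges at $u$.

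\item[Emulation (rounds 2--5).] For $h=1,2$, all triples $e=(h,a,b)$ are handled in parallel. The receiver $p_b$ chooses a uniform pad $o^e\in\{0,1\}^L$. Every party $p_u$ sends to $p_1$ the string
$$y_u^e=\begin{cases}w_u^e\oplus m^e&\text{if }u=a,\\ w_u^e\oplus o^e&\text{if }u=b,\\ w_u^e&\text{otherwise.}\end{cases}$$
Party $p_1$ returns $\bigoplus_uy_u^e=m^e\oplus o^e$ to $p_b$, who recovers $m^e$. Strings with the same round, sender, and receiver travel in one message.

\item[Output (round 6).] Party $p_1$ announces the output of $\Pi_0$.
\end{description}

The output is $\hat f(\x;\sum_jr_j)$, as required. Sharing uses $n\min\{n,\lambda\}$ messages, the masks use one per edge, and the last five rounds use at most $n$ each.

\subsection{Completing the Proof of Theorem~\ref{thm:compiler}}

Fix a coalition $T$ with $|T|\le t$. Let $K$ be the component of $G-T$ with more than $n/2$ vertices, and let $T'=[n]\setminus K$. Then $T\subseteq T'$ and $|T'|<n/2$. The set $K$ does not depend on the execution.

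\begin{lemma}\label{lem:emul}
Let $E$ consist of the masks on the edges that meet $T'$, the pads chosen by $T'$, and all the strings $y^e_u$. Conditioned on the sharing step and the entire execution of $\Pi_0$, the distribution of $E$ depends only on the view of $T'$ in $\Pi_0$.
\end{lemma}
\begin{proof}
The masks and pads are independent of the sharing step and of the execution of $\Pi_0$. They are also independent for different triples, so consider one triple $e=(h,a,b)$. Sample the masks on the edges that meet $T'$, and sample $o^e$ if $b\in T'$. If $a$ or $b$ is in $T'$, the view of $T'$ determines $m^e$. Hence $y_u^e$ is now determined for every $u\in T'$.

Since $K$ is connected, the masks on the edges inside $K$ add to $(y^e_u)_{u\in K}$ a uniform vector of strings whose exclusive-or is zero. (The masks on a spanning tree already produce each such vector exactly once.) So $(y_u^e)_{u\in K}$ is uniform subject to its exclusive-or. If $b\in K$, this exclusive-or is uniform, because it includes $o^e$. If $b\in T'$, it equals $m^e\oplus o^e\oplus\bigoplus_{u\in T'}y_u^e$, which is already determined.
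\end{proof}

For $i\notin T$, let $Y_i$ be as in Lemma~\ref{lem:share}. For $i\in T$, let $Y_i=(x_i,J_i,(s_{i,j})_{j\in[n]})$. Let $z$ be the output, and put
$$\Lambda=\big(Y_1,\dots,Y_n,\ (r_j)_{j\in T'},\ z\big).$$
Then $\Lambda$ contains everything that $T$ sees in the sharing step, as well as the inputs of $T'$ to $\Pi_0$ and the output of $\Pi_0$. From $\Lambda$ we can sample the view of $T'$ in $\Pi_0$, by Theorem~\ref{thm:abt}, and then sample $E$, by Lemma~\ref{lem:emul}. Together these determine $\View_T(\x)$. Thus $\View_T(\x)$ is obtained from $\Lambda$ by a randomized map that does not depend on $\x$.

For fixed $\x$, the components $Y_1,\dots,Y_n,(r_j)_{j\in T'},z$ are independent, since $K\ne\emptyset$ makes $\sum_jr_j$ uniform given the other components. Changing $x_i$ for some $i\notin T$ affects only the distributions of $Y_i$ and $z$. Their probabilities change by factors of at most $e^\eta$ and $e^\eps$, respectively. This proves Theorem~\ref{thm:compiler}.

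\begin{remark}
The only random part of the message count is the number of shares, which is binomial. So the count is at most twice the stated bound except with probability $e^{-\Omega(n)}$. The length of the messages is governed by $\Pi_0$. It is polynomial when $F$ is in $\mathrm{NC}^1$~\cite{ABT18}, and may be exponential in general.
\end{remark}

\section{Lowerbounds for Arbitrary Communication Patterns}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there is $c>0$ such that the following holds for all large $n$. Let $\ell\ge1$, $n/10\le t<n/2$, and $1\le\tau\le\sqrt n/20$. If a $(t,\eps)$-differentially private protocol approximates $\PAIR_\ell$ within $\tau$ using $M$ messages, then
$$M\ge c\,n\min\{\ell,n\}\qquad\text{and}\qquad M\ge\frac{c\,n^2}{(n-2t)\,\tau^2}.$$
\end{theorem}

\paragraph{Main steps of the proof:}
Section~\ref{sec:long} proves the first bound, by showing that a party with $k$ neighbors reveals only $O(k)$ bits of its input, even to an observer of the entire transcript. Section~\ref{sec:corr} proves a correlation bound for two parties. Section~\ref{sec:near} derives the second bound from it.

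\subsection{The Cost of Long Inputs}\label{sec:long}

Since $M\ge n-1$, we may assume that $\ell$ is large enough that $2e^\eps2^{-\ell/4}\le1/200$. Let $k=\lfloor\min\{\ell,n\}/20\rfloor$, and suppose toward a contradiction that $M\le n(k+1)/400$. Run the protocol on a uniform input $\X$, and let
$$\mu_i=\max_a\Pr[X_i=a\mid C].$$
By Lemma~\ref{lem:product}, $\mu_i$ is a function of $C_i$.

\begin{lemma}\label{lem:guess}
$\E[\mu_i\cdot\one(\deg(C_i)\le k)]\le e^\eps\,20^k\,2^{-\ell}$.
\end{lemma}
\begin{proof}
Partition the possible values of $C_i$ of degree at most $k$ into sets $V_a$, according to a most likely value $a$ of $X_i$. The expectation equals $2^{-\ell}\sum_a\Pr[C_i\in V_a\mid X_i=a]$.

Let $T$ be a uniform $t$-subset of $[n]\setminus\{i\}$, independent of the execution. As $k\le t/2$, the set $T$ contains any given set of at most $k$ parties other than $p_i$ with probability at least $(t/2n)^k\ge20^{-k}$. If $T$ contains all neighbors of $p_i$, then $C_i|_T=C_i$. Applying privacy for each fixed $T$ and $\x_{-i}$, we get
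$$20^{-k}\Pr[C_i\in V_a\mid X_i=a]\le\Pr[C_i|_T\in V_a\mid X_i=a]\le e^\eps\Pr[C_i|_T\in V_a\mid X_i=0^\ell].$$
The sets $V_a$ are disjoint, so the last probabilities sum to at most $1$.
\end{proof}

Call $p_i$ {\em exposed} if $\mu_i>2^{-\ell/2-1}$. Since $20^k\le2^{\ell/4}$, Lemma~\ref{lem:guess} and Markov's inequality show that $p_i$ is exposed and has degree at most $k$ with probability at most $2e^\eps2^{-\ell/4}\le1/200$. By Lemma~\ref{lem:count}, with probability at least $0.9$ at most $n/10$ parties are exposed. In that case at least $n/3$ pairs contain no exposed party.

Fix such a transcript, and let $P,Q$ be the conditional distributions of the two inputs of such a pair. The Hadamard matrix has norm $2^{\ell/2}$, so, as in~\cite{CG88},
$$\Big|\sum_{a,b}P(a)Q(b)(-1)^{\ip ab}\Big|\le2^{\ell/2}\|P\|_2\|Q\|_2\le2^{\ell/2}\cdot2^{-\ell/2-1}=\frac12.$$
The bit contributed by this pair thus has variance at least $3/16$. Given the transcript, the pairs are independent, their total variance is at least $n/16$, and the output is fixed. By Lemma~\ref{lem:anti}, the output is within $\tau$ of $\PAIR_\ell(\X)$ with probability at most $0.1+4(2\tau+1)/\sqrt n<0.9$. This contradiction proves the first bound.

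\subsection{A Correlation Lemma}\label{sec:corr}

A distribution on bit strings is {\em $\eps$-smooth} if flipping one bit changes the probability of a string by a factor of at most $e^\eps$. For an integer $m\ge2$ and a real $y$, we write $\omega^y=e^{2\pi\mathrm iy/m}$. The next lemma applies to any product measure lying below a smooth distribution. The product measure itself need not be smooth.

\begin{lemma}\label{lem:bilinear}
For every $\eps>0$ there is $\kappa\in(0,1)$ such that the following holds for all $s\ge0$ and $m\ge2$. Let $P$ be an $\eps$-smooth distribution on $\{0,1\}^s\times\{0,1\}^s$, and let $a,b\ge0$ satisfy $a(u)b(v)\le P(u,v)$ for all $u,v$. Then
$$\Big|\sum_{u,v}a(u)b(v)\,\omega^{\ip uv}\Big|\le e^{-\kappa s/m^2}.$$
\end{lemma}
\begin{proof}
Denote the sum by $S$, and let $P_1,P_2$ be the marginals of $P$. Marginals of a smooth distribution are smooth. Hence, under $P_1$ or $P_2$, each bit has conditional mean in $[\beta,1-\beta]$ given the preceding bits. In particular, $P_2(v)\le(1-\beta)^s\le e^{-\beta s}$.

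Let $a'=\|b\|_1a$ and $b'=\|a\|_1b$, so that $a'\le P_1$ and $b'\le P_2$. For $v\in\Z_m^s$, let $\varphi(v)=\sum_ua'(u)\omega^{\ip uv}$. Since $|S|\le\|a\|_1\|b\|_1$, for every integer $r\ge1$ we have
\begin{equation}\label{eq:holder}
|S|^2\le\Big|\sum_vb'(v)\varphi(v)\Big|\le\sum_vP_2(v)|\varphi(v)|\le\Big(e^{-\beta s}\sum_{v\in\Z_m^s}|\varphi(v)|^{2r}\Big)^{1/2r}.
\end{equation}
Let $U^1,\dots,U^{2r}$ be independent samples from $P_1$, and let $R=U^1+\dots+U^r-U^{r+1}-\dots-U^{2r}$. Expanding the power, summing over $v$, and then using $a'\le P_1$, we obtain
$$\sum_{v\in\Z_m^s}|\varphi(v)|^{2r}\le m^s\Pr[R\equiv0\pmod m].$$
Condition on the first $j-1$ bits of all $2r$ samples. Their $j$th bits are then independent, each with variance at least $\beta/2$. By Fourier inversion on $\Z_m$ and~\eqref{eq:char}, the conditional probability of $R_j\equiv0$ is at most
$$\frac1m\Big(1+2\sum_{h\ge1}e^{-8\beta rh^2/m^2}\Big).$$
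Take $r=r_0m^2$, where the integer $r_0=r_0(\eps)$ makes the expression in parentheses at most $e^{\beta/2}$. Multiplying over $j$ gives $m^s\Pr[R\equiv0]\le e^{\beta s/2}$. Now~\eqref{eq:holder} gives $|S|^2\le e^{-\beta s/4r}$, and the lemma follows with $\kappa=\beta/(8r_0)$.
\end{proof}

\subsection{The Cost of a Narrow Majority}\label{sec:near}

We now prove the second bound. Let $g=n-2t$. Since $M\ge n-1$, we may assume that $g\le n/10$. By setting all but the first bit of every input to zero, we may also assume that $\ell=1$. Let
$$k=\lfloor20Mg/n\rfloor\qquad\text{and}\qquad m=\lceil20\tau\rceil.$$
If $k>t/2$, then $M\ge nt/(40g)$ and we are done. So assume that $k\le t/2$.

Run the protocol on a uniform input $\X$. Let $Z$ be its estimate, and let $\Phi=\omega^{\PAIR_1(\X)-Z}$. Independently of the execution, choose a uniform partition of $[n]$ into sets $H,A,B$ of sizes $g,t,t$. Let $N$ be the set of parties outside $H$ that have a neighbor in $H$.

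\paragraph{First step: executions in which $H$ does not talk to $B$.}
We have $\E|N|\le2Mg/n$, so $\Pr[|N|>k]\le0.1$. When the estimate is within $\tau$, the real part of $\Phi$ is at least $\cos(\pi/10)>0.95$. Therefore
$$\operatorname{Re}\E[\one(|N|\le k)\,\Phi]\ge0.8\cdot0.95-0.1>1/2.$$
Given the execution and $H$, with $|N|=d\le k$, the probability that $N\subseteq A$ is
$$\psi(d)=\prod_{j=0}^{d-1}\frac{t-j}{2t-j}\ge4^{-k}.$$
Conditioning on $N\subseteq A$ would favor executions with small $N$, and these could be the inaccurate ones. We correct for this with a weight. Let $W=4^{-k}/\psi(|N|)$ if $|N|\le k$ and $N\subseteq A$, and let $W=0$ otherwise. Then $0\le W\le1$, and
\begin{equation}\label{eq:big}
|\E[W\Phi]|=4^{-k}\,\big|\E[\one(|N|\le k)\,\Phi]\big|\ge4^{-k}/2.
\end{equation}

\paragraph{Second step: a fixed partition.}
Fix $H,A,B$. Call a pair $\{2j-1,2j\}$ {\em split} if it has one member in $A$ and one in $B$, and let $s$ be the number of split pairs. We claim that
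\begin{equation}\label{eq:small}
\big|\E[W\Phi\mid H,A,B]\big|\le e^{-\kappa s/m^2}.
\end{equation}
If $1\in H$, then $p_1$ sends the output to the parties of $B$, so $W=0$. Otherwise, let $\Gamma$ be the contents of the channels between $A$ and $B$. It includes the output.

Condition on the inputs of all parties outside the split pairs. Let $u,v\in\{0,1\}^s$ be the remaining inputs in $A$ and in $B$, so that $\PAIR_1$ equals $\ip uv$ plus a constant. Fix $\gamma$ with $\Pr[\Gamma=\gamma]>0$, and let $P$ be the distribution of $(u,v)$ given $\Gamma=\gamma$:
$$P(u,v)=\frac{4^{-s}\Pr[\Gamma=\gamma\mid u,v]}{\Pr[\Gamma=\gamma]}.$$
Both $A$ and $B$ are coalitions of size $t$ that see $\Gamma$. Privacy against $B$ bounds the effect of flipping a bit of $u$, and privacy against $A$ bounds the effect of flipping a bit of $v$. Hence $P$ is $\eps$-smooth.

If $W\ne0$ and $\Gamma=\gamma$, then all channels between $A\cup H$ and $B$ have prescribed contents: $\gamma$ for those at $A$, and silence for those at $H$. Given these contents, $W$ is a function of the channels inside $A\cup H$. By Item~2 of Lemma~\ref{lem:product}, there are $a,b\ge0$ with
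$$a(u)b(v)=\frac{4^{-s}\,\E[W\cdot\one(\Gamma=\gamma)\mid u,v]}{\Pr[\Gamma=\gamma]}\le P(u,v).$$
Since $\gamma$ determines $Z$, the expectation $\E[W\Phi\mid\Gamma=\gamma]$ equals $\sum_{u,v}a(u)b(v)\omega^{\ip uv}$ times a number of modulus one. Lemma~\ref{lem:bilinear} bounds it by $e^{-\kappa s/m^2}$. Averaging over $\gamma$ and over the fixed inputs proves~\eqref{eq:small}.

\paragraph{Third step: most partitions split many pairs.}
Given $H$, at least $\lfloor n/2\rfloor-g\ge n/3$ pairs avoid $H$. If the parties outside $H$ were assigned to $A$ and $B$ by fair coins, each of these pairs would be split independently with probability $1/2$. Hoeffding's bound would then give $\Pr[s<n/12]\le e^{-n/24}$. Our partition is this assignment conditioned on $|A|=t$, an event of probability at least $1/(2t+1)\ge1/n$. So $\Pr[s<n/12]\le ne^{-n/24}$.

Combining this with~\eqref{eq:big} and~\eqref{eq:small}, and using $\kappa<1$ and $m\ge20$, we get for large $n$ that
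$$4^{-k}/2\le e^{-\kappa n/(12m^2)}+ne^{-n/24}\le2e^{-\kappa n/(12m^2)}.$$
Thus $k+1\ge\kappa n/(12m^2\ln4)$. On the other hand, $k+1\le22Mg/n$, because $Mg/n\ge1/2$. Since $m\le21\tau$, we conclude that $M=\Omega(n^2/(g\tau^2))$. This completes the proof of Theorem~\ref{thm:lower}.

\subsection{The Message Complexity of Private Analyses}

\begin{corollary}\label{cor:tight}
Fix $0<\eps<\eps'$, and let $\ell\ge1$ and $n/10\le t<n/2$. The number of messages that is necessary and sufficient for computing every finite $\eps$-differentially private function on $(\{0,1\}^\ell)^n$ by a $(t,\eps')$-differentially private protocol is
$$\Theta\Big(n\cdot\min\Big\{n,\ \ell+\frac n{n-2t}\Big\}\Big).$$
\end{corollary}
\begin{proof}
For sufficiency, apply Theorem~\ref{thm:compiler} with $\eta=\eps'-\eps$, so that $\lambda=O(\ell)$. For necessity, apply Theorem~\ref{thm:lower}, with $\eps'$ in place of $\eps$, to a protocol for the approximation of $\PAIR_\ell$ in Example~\ref{ex:central}.
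\end{proof}

\section{SFE for Private Approximations of Binary Sum}\label{sec:sfe}

By Theorem~\ref{thm:compiler} and Example~\ref{ex:central}, if $t\le0.49n$ then $\SUM$ can be approximated privately within $O(1)$ using $O(n)$ messages. We now show that no choice of {\em what} allows the natural paradigm to do the same.

Throughout the section, $\hat f$ is an $\eps$-differentially private function on $\{0,1\}^n$, the protocol $\Pi$ is $(t,\sigma)$-secure for $\hat f$, and $\X$ is uniform. We write $Z$ for the output of $\Pi$ on $\X$, and $Z^*$ for a sample of $\hat f(\X)$. Define
$$\rho_i(z,\x)=\Pr[X_i=1\mid Z^*=z,\ \X_{-i}=\x_{-i}],$$
with $\rho_i=1/2$ if $z$ is not a possible value of $Z^*$. This function does not depend on $x_i$. By differential privacy, $\beta\le\rho_i\le1-\beta$.

\begin{lemma}\label{lem:test}
If $|T|\le t$ and $i\notin T$, then every function $h$ with values in $[-1,1]$ satisfies
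$$\big|\E\big[(X_i-\rho_i(Z,\X))\cdot h(\View_T(\X),Z,\X_{-i})\big]\big|\le2\sigma.$$
\end{lemma}
\begin{proof}
Replacing the view and $Z$ by $S_T(\X_T,Z^*)$ and $Z^*$ changes the expectation by at most $2\sigma$. After the replacement, condition on $Z^*$, $\X_{-i}$, and the coins of the simulator. The second factor is then fixed, and the first has mean zero.
\end{proof}

\subsection{A Lowerbound on the Number of Messages}

We need the following case of the two-constants theorem of complex analysis.

\begin{theorem}[{see~\cite[Section 4.3]{Ran95}}]\label{thm:two}
Let $\mathcal D$ be an open disc, let $I\subset\mathcal D$ be a closed segment of positive length, and let $u_0\in\mathcal D\setminus I$. There is $\xi\in(0,1)$ such that every polynomial $\Delta$ satisfies
$|\Delta(u_0)|\le(\max_I|\Delta|)^\xi\,(\sup_{\mathcal D}|\Delta|)^{1-\xi}$.
\end{theorem}

\begin{theorem}\label{thm:sfe}
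For every $\eps>0$ there is $c>0$ such that the following holds for all large $n$. Let $t\ge n/10$, and let $\Pi$ be $(t,\sigma)$-secure for an $\eps$-differentially private function. If $\Pi$ approximates $\SUM$ within $c\sqrt n$ using $M$ messages, then $M\ge c\,n\min\{n,\ln(1/\sigma)\}$. In particular, $M\ge cn^2$ if $\sigma=0$.
\end{theorem}
\begin{proof}
Let $\xi$ be the constant of Theorem~\ref{thm:two} for $\mathcal D=\{u:|1-u|<49/50\}$, $I=[1/40,1/20]$, and $u_0=1$. Put
$$L=\min\{n/200,\ \ln(1/\sigma)\}\qquad\text{and}\qquad k=\lfloor\xi L/10\rfloor.$$
Since $M\ge n-1$, we may assume that $L$ is large enough that $3e^{-\xi L/2}\le\beta/400$. It suffices to derive a contradiction from $M\le n(k+1)/400$.

Fix $i$. Let $\pi_i(c_i)=\alpha_i(c_i,1)/(\alpha_i(c_i,0)+\alpha_i(c_i,1))$, or $1/2$ if the denominator vanishes. By Lemma~\ref{lem:product}, $\pi_i(C_i)=\Pr[X_i=1\mid C]=\Pr[X_i=1\mid C,\X_{-i}]$. We will show that $\pi_i$ is usually close to $\rho_i$. Let $N_i$ be the set of neighbors of $p_i$, and define
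\begin{align*}
h(c_i,z,\x_{-i})&=\one(\deg(c_i)\le k)\cdot\sgn\big(\pi_i(c_i)-\rho_i(z,\x)\big),\\
\Delta(u)&=\E\Big[(X_i-\rho_i(Z,\X))\sum_{S\subseteq N_i}u^{|S|}(1-u)^{|N_i|-|S|}\,h(C_i|_S,Z,\X_{-i})\Big].
\end{align*}
The polynomial $\Delta$ has three properties.
\begin{itemize}
\item For $u\in I$, let $T$ contain each $j\ne i$ independently with probability $u$. The inner sum is the average of $h(C_i|_T,Z,\X_{-i})$ over $T$. By Hoeffding's bound, $\Pr[|T|>t]\le e^{-n/200}$. So Lemma~\ref{lem:test} gives $|\Delta(u)|\le2\sigma+e^{-n/200}\le3e^{-L}$.

\item For $u\in\mathcal D$ we have $|u|\le2$, and only sets with $|S|\le k$ contribute. The inner sum therefore has modulus at most
$$100^k\sum_{S\subseteq N_i}(1/50)^{|S|}(49/50)^{|N_i|-|S|}=100^k\le e^{\xi L/2}.$$

\item At $u=1$ only $S=N_i$ contributes. Conditioning on $C$ and $\X_{-i}$ replaces $X_i$ by $\pi_i(C_i)$, so
$$\Delta(1)=\E\big[\,|\pi_i(C_i)-\rho_i(Z,\X)|\cdot\one(\deg(C_i)\le k)\big].$$
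\end{itemize}
Theorem~\ref{thm:two} now gives $\Delta(1)\le3e^{-\xi L/2}\le\beta/400$. Hence the probability that $\deg(C_i)\le k$ and $\pi_i(C_i)\notin[\beta/2,1-\beta/2]$ is at most $1/200$.

By Lemma~\ref{lem:count}, with probability at least $0.9$, at least $0.9n$ inputs have conditional variance at least $\beta/4$ given $C$. By Lemmas~\ref{lem:product} and~\ref{lem:anti}, the estimate is within $c\sqrt n$ of $\SUM(\X)$ with probability at most $0.1+(2c\sqrt n+1)\sqrt{5/(\beta n)}$. For small $c$ and large $n$ this is less than $0.9$, a contradiction.
\end{proof}

\subsection{SFE without an Honest Majority}

For $t\ge n/2$ the two paradigms differ in what they can compute at all. We first recall a known protocol, based on distributed noise generation~\cite{DKMMN06,GX17,BBGN20}.

\begin{example}\label{ex:noise}
Each party adds to its bit the difference of two independent negative binomial variables with shape $1/(n-t)$ and ratio $e^{-\eps}$. The parties sum the results modulo $4n$, by a protocol that is perfectly secure against $t$ parties~\cite{CK93}, and output the representative in $[-n,3n)$. The noise of any $n-t$ parties adds up to a two-sided geometric variable with ratio $e^{-\eps}$, so the protocol is $(t,\eps)$-differentially private. The total noise has variance at most $2n/((n-t)\eps^2)$. For $t\le0.99n$ the error is thus $O(1)$.
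\end{example}

This protocol is not an SFE protocol for the noisy sum, because a coalition can subtract its own noise and learn more than the output. We show that such extra leakage is unavoidable. Let $\mathrm{RR}(\x)$ be the result of flipping each bit of $\x$ independently with probability $\beta$.

\begin{theorem}\label{thm:half}
Let $t\ge n/2$, and let $\Pi$ be $(t,\sigma)$-secure for an $\eps$-differentially private function $\hat f$ on $\{0,1\}^n$.
\begin{enumerate}
\item If $\sigma=0$, there is a randomized map $\mathcal G$ such that, for every $\x$, the value $\hat f(\x)$ is distributed as $\mathcal G(\mathrm{RR}(\x))$.
\item If $\sigma\le\beta/(10n^2)$ and $\Pi$ approximates $\SUM$ within $\tau$, then $\tau=\Omega(\sqrt n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts follow from the bound
\begin{equation}\label{eq:mixed}
\E\big|\rho_i(Z^*,\X)-\rho_i(Z^*,\X^{\oplus j})\big|\le3\sigma/\beta\qquad\text{for all }i\ne j.
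\end{equation}
To prove it, partition $[n]$ into sets $A\ni i$ and $B\ni j$, each of size at most $t$. Let $\Gamma$ be the contents of the channels between them; it includes $Z$. By Item~2 of Lemma~\ref{lem:product}, $\Pr[X_i=1\mid\Gamma,\X_{-i}]$ is a function $\rho'(\Gamma,\X_{A\setminus\{i\}})$. Applying Lemma~\ref{lem:test} to the coalition $B$, with $h=\sgn(\rho'-\rho_i)$, gives
$$\E\big|\rho'(\Gamma,\X_{A\setminus\{i\}})-\rho_i(Z,\X)\big|\le2\sigma.$$
Now replace $Z$ by $Z^*$, and compute $\Gamma$ from the simulated view $S_A(\X_A,Z^*)$. The expectation grows by at most $\sigma$. Averaging $\rho'$ over the coins of the simulator gives a function $\rho''$ with
$$\E\big|\rho''(Z^*,\X_A)-\rho_i(Z^*,\X)\big|\le3\sigma.$$
By differential privacy, the distribution of $(Z^*,\X^{\oplus j})$ is at most $e^\eps$ times that of $(Z^*,\X)$. So the last inequality also holds for $\X^{\oplus j}$, with the bound $3e^\eps\sigma$. Since $j\notin A$, the term $\rho''$ is the same in both, and the triangle inequality gives~\eqref{eq:mixed}.

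\paragraph{Part 1.}
Every possible value $z$ of $Z^*$ has positive probability on every input. So when $\sigma=0$, Inequality~\eqref{eq:mixed} says that $\rho_i(z,\x)$ does not depend on $\x$. Given $Z^*=z$, the inputs are then independent, with means in $[\beta,1-\beta]$. Let $Q(y\mid x)$ be $1-\beta$ if $y=x$ and $\beta$ otherwise. The distribution of a bit with mean in $[\beta,1-\beta]$ is a convex combination of $Q(0\mid\cdot)$ and $Q(1\mid\cdot)$. By Bayes' rule, there are therefore numbers $\mathcal G(z\mid\mathbf y)\ge0$ with
$$\Pr[\hat f(\x)=z]=\sum_{\mathbf y\in\{0,1\}^n}\mathcal G(z\mid\mathbf y)\prod_iQ(y_i\mid x_i).$$
Sum this over $z$. The matrix $Q^{\otimes n}$ is stochastic and invertible, so $\sum_z\mathcal G(z\mid\mathbf y)=1$ for every $\mathbf y$. Thus $\mathcal G$ is a randomized map.

\paragraph{Part 2.}
We resample the inputs one at a time. Let $U_1,\dots,U_n$ be independent and uniform in $[0,1]$. Put $\X^0=\X$, and obtain $\X^j$ from $\X^{j-1}$ by replacing entry $j$ with $\one(U_j\le\rho_j(Z^*,\X^{j-1}))$. Each pair $(Z^*,\X^j)$ has the same distribution as $(Z^*,\X)$.

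Let $Y_i=\one(U_i\le\rho_i(Z^*,\X))$. Consecutive vectors $\X^{j-1},\X^j$ differ at most in entry $j$, so~\eqref{eq:mixed} gives
$$\Pr[Y_i\ne X^n_i]=\E\big|\rho_i(Z^*,\X^{i-1})-\rho_i(Z^*,\X^0)\big|\le3(i-1)\sigma/\beta.$$
Hence $(Y_1,\dots,Y_n)=\X^n$ except with probability $3n^2\sigma/(2\beta)\le0.15$. Given $Z^*$ and $\X$, the bits $Y_i$ are independent, each with variance at least $\beta/2$. The estimate in $Z^*$ is within $\tau$ of $\SUM(\X^n)$ with probability at least $0.9-\sigma$. By Lemma~\ref{lem:anti},
$$0.9-\sigma\le0.15+(2\tau+1)\sqrt{2/(\beta n)},$$
and so $\tau=\Omega(\sqrt n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABT18} B.~Applebaum, Z.~Brakerski, and R.~Tsabary. Perfect secure computation in two rounds. In {\em TCC}, 2018.

\bibitem{BBGN20} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. Private summation in the multi-message shuffle model. In {\em ACM CCS}, 2020.

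\bibitem{BHNS20} A.~Beimel, I.~Haitner, K.~Nissim, and U.~Stemmer. On the round complexity of the shuffle model. In {\em TCC}, 2020. arXiv:2009.13510.

\bibitem{BNO08} A.~Beimel, K.~Nissim, and E.~Omri. Distributed private data analysis: On simultaneously solving how and what. arXiv:1103.2626, 2011. Preliminary version in {\em CRYPTO}, 2008.

\bibitem{BBG20} J.~Bell, K.~Bonawitz, A.~Gasc\'on, T.~Lepoint, and M.~Raykova. Secure single-server aggregation with (poly)logarithmic overhead. In {\em ACM CCS}, 2020.

\bibitem{BGW88} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In {\em STOC}, 1988.

\bibitem{BGT13} E.~Boyle, S.~Goldwasser, and S.~Tessaro. Communication locality in secure multi-party computation. In {\em TCC}, 2013.

\bibitem{CSS12} T.-H.~H. Chan, E.~Shi, and D.~Song. Optimal lower bound for differentially private multi-party aggregation. In {\em ESA}, 2012.

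\bibitem{CCG15} N.~Chandran, W.~Chongchitmate, J.~Garay, S.~Goldwasser, R.~Ostrovsky, and V.~Zikas. The hidden graph model: Communication locality and optimal resiliency with adaptive faults. In {\em ITCS}, 2015.

\bibitem{Cha88} D.~Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. {\em J. Cryptology}, 1(1):65--75, 1988.

\bibitem{CG88} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. {\em SIAM J. Comput.}, 17(2):230--261, 1988.

\bibitem{CK91} B.~Chor and E.~Kushilevitz. A zero-one law for Boolean privacy. {\em SIAM J. Discrete Math.}, 4(1):36--47, 1991.

\bibitem{CK93} B.~Chor and E.~Kushilevitz. A communication-privacy tradeoff for modular addition. {\em Inform. Process. Lett.}, 45(4):205--210, 1993.

\bibitem{CB22} E.~Cyffers and A.~Bellet. Privacy amplification by decentralization. In {\em AISTATS}, 2022. arXiv:2012.05326.

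\bibitem{DNOR16} I.~Damg{\aa}rd, J.~B. Nielsen, R.~Ostrovsky, and A.~Ros\'en. Unconditionally secure computation with reduced interaction. In {\em EUROCRYPT}, 2016.

\bibitem{DKMS14} V.~Dani, V.~King, M.~Movahedi, and J.~Saia. Quorums quicken queries: Efficient asynchronous secure multiparty computation. In {\em ICDCN}, 2014.

\bibitem{DOS20} A.~De, R.~O'Donnell, and R.~Servedio. Sharp bounds for population recovery. {\em Theory of Computing}, 16, 2020.

\bibitem{DKMMN06} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: Privacy via distributed noise generation. In {\em EUROCRYPT}, 2006.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In {\em TCC}, 2006.

\bibitem{DPPU88} C.~Dwork, D.~Peleg, N.~Pippenger, and E.~Upfal. Fault tolerance in networks of bounded degree. {\em SIAM J. Comput.}, 17(5):975--988, 1988.

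\bibitem{GO08} J.~Garay and R.~Ostrovsky. Almost-everywhere secure computation. In {\em EUROCRYPT}, 2008.

\bibitem{GX17} S.~Goryczka and L.~Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. {\em IEEE Trans. Dependable and Secure Computing}, 14(5), 2017.

\bibitem{KOV14} P.~Kairouz, S.~Oh, and P.~Viswanath. Differentially private multi-party computation: Optimality of non-interactive randomized response. arXiv:1407.1546, 2014.

\bibitem{Kil00} J.~Kilian. More general completeness theorems for secure two-party computation. In {\em STOC}, 2000.

\bibitem{MG18} S.~Mazloom and S.~D. Gordon. Secure computation with differentially private access patterns. In {\em ACM CCS}, 2018.

\bibitem{MMP10} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan. The limits of two-party differential privacy. In {\em FOCS}, 2010.

\bibitem{PSW17} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery. In {\em COLT}, 2017.

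\bibitem{Ran95} T.~Ransford. {\em Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{SBR20} C.~Sabater, A.~Bellet, and J.~Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. arXiv:2006.07218, 2020.

\bibitem{W65} S.~L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. {\em J. Amer. Statist. Assoc.}, 60(309):63--69, 1965.

\end{thebibliography}
\end{document}
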